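\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tp}{\operatorname{top}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\begin{document}
\title{On the identifiability of queues with dependence from their waiting and overlap times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the input of a single-server queue is determined by the steady-state distribution of the waiting time, or by those of the maximum and the minimum overlap time, when these are known at all server speeds above a given one. Interarrival and service times form i.i.d.\ positive pairs with finite means. We characterize the pairs of inputs that cannot be told apart. Among $GI/GI/1$ queues in which waiting occurs, the overlap times always determine both input distributions. The waiting time does so if interarrival times can be arbitrarily short, but it does not for the $D/M/1$ queue. Under any copula with a density bounded away from zero and infinity, the overlap times determine the whole joint law, provided that the service time is unbounded and its moment generating function does not blow up like a pole. The last condition cannot be dropped. With Erlang arrivals and phase-type service, every Farlie-Gumbel-Morgenstern copula with $|\theta|<1$ gives the same overlap time distributions as infinitely many other copulas, at all stable speeds.
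\end{abstract}

\noindent\textbf{Keywords}: Queues, overlap times, identifiability, Farlie-Gumbel-Morgenstern copula, Spitzer's identity

\section{Introduction}
Overlap times measure how long two customers are present together, and they are used to assess the risk of infection in service systems \cite{palomo,kang,newman}. Dimitriou \cite{dimitriou} showed how they react to dependence between interarrival and service times. He obtained the transforms of the maximum and the minimum overlap time for Poisson and Erlang arrivals under the Farlie-Gumbel-Morgenstern (FGM) copula. Waiting times under matrix-exponential dependence were derived in \cite{badila}. These works start from the input and compute the congestion. We study the converse question: how much of the input, and in particular of the dependence, can be recovered from these distributions?

At one server speed they depend only on the law of the difference between service and interarrival time. Finitely many speeds are in general not enough either (Remark \ref{finite}). We therefore let the speed vary. For the waiting time, the same problem arises in risk theory: does the ruin probability, as a function of initial capital and premium rate, determine a renewal risk model?

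Earlier identifiability results for queues typically use sample paths, as in \cite{ross}, or invert an explicit formula for Poisson arrivals, as in \cite{hansen}; see \cite{baccelli,survey} for overviews. The closest mathematical work is on random walks. Chaumont and Doney \cite{chaumont} conjectured, and Kwa\'snicki \cite{kwasnicki} proved, that a step distribution which charges $(0,\infty)$ is determined by the restrictions of all its convolution powers to $(0,\infty)$. A queue in steady state reveals only one weighted sum of these powers, and our unknown law is bivariate. Uniqueness can then fail. We are not aware of an earlier solution even for independent interarrival and service times.

\subsection{Our contribution}
Customer $n$ brings work $S_n$, and the next customer arrives $A_n$ time units later. The pairs $(A_n,S_n)$ are i.i.d.\ with law $\mu$ on $(0,\infty)^2$, with marginals $F$ and $G$ and finite means. Service is in order of arrival at speed $c$. We multiply all times spent in the system by $c$. The waiting time and the maximum and minimum overlap times then satisfy
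\begin{equation}\label{def}
W_{n+1}=[W_n+S_n-cA_n]^+,\quad M_n=\max(W_n,W_{n+1}),\quad V_n=\min(W_n,W_{n+1}).
\end{equation}
Their steady-state versions are $W$, $M$ and $V$.

Fix $c_0>0$. We call $\mu$ an \emph{input} if $E(S)\le c_0E(A)$, so that the queue is stable for all $c>c_0$. In the case of equality, these are all the stable speeds. An input $\tilde\mu\ne\mu$ is a \emph{waiting twin} of $\mu$ if it gives the same law of $W$ for every $c>c_0$. It is an \emph{overlap twin} if it gives the same law of $M$ and the same law of $V$ for every $c>c_0$. Our results are as follows.

\begin{itemize}
\item We characterize all twins by a linear support condition (Theorem \ref{structure}).

\item Suppose that $A$ and $S$ are independent and $P(S>c_0A)>0$. Then no other independent input is an overlap twin. None is a waiting twin either, unless $A$ is bounded away from zero and $S$ is unbounded with a tail that solves a convolution equation. For phase-type service, the exception is exactly exponential service with $A$ bounded away from zero (Theorem \ref{indep}).

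\item Under dependence, we give tail conditions under which there is no overlap twin at all, so that both marginals and the copula are determined (Theorem \ref{general}). They cover every copula when arrivals are Poisson and service is heavy-tailed.

\item For a class of arrivals that includes the Erlang case, we give necessary and sufficient conditions in two models. The first is the FGM copula with $|\theta|<1$ and a positive continuous service density (Theorem \ref{fgm}). The second is exponential service with a positive analytic copula density (Theorem \ref{muntz}).

\item Take Erlang arrivals, known marginals, and a copula density bounded away from zero and infinity. The waiting time alone determines the copula if $S$ has all exponential moments. It does not for lognormal service, or for gamma service of non-integer shape, although the overlap times do (Theorems \ref{general} and \ref{waiting}).

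\item Among inputs for which $A$ has an exponential moment, the overlap times on any interval of speeds determine those at all higher speeds (Theorem \ref{window}).
\end{itemize}

We use three further notions. The input $\mu$ is \emph{moderate} if
\[
C^{-1}F\otimes G\le\mu\le C\,F\otimes G
\]
for some constant $C$. This holds when the copula density is bounded away from zero and infinity. An example is the FGM density $1+\theta(1-2u)(1-2v)$ with $|\theta|<1$.

A density $f$ is \emph{regular} if it is positive and continuous on $(0,\infty)$ and $f(x-y)\le Cf(x)$ for $0\le y\le1$ and all large $x$. Gamma and lognormal densities are regular.

The law $G$ has a \emph{mean-periodic tail} if $\beta*G$ has compact support for some nonzero signed measure $\beta$ with compact support; the terminology follows \cite{schwartz}. Bounded laws have this property. So do phase-type laws: their densities solve a linear differential equation with constant coefficients, and $\beta$ is obtained by applying the differential operator to a smooth bump function.

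Section \ref{s2} characterizes twins, and Section \ref{s3} treats independent inputs. Sections \ref{s4} and \ref{s5} deal with the overlap times and the waiting time under dependence. Section \ref{s6} restricts the range of speeds, and Section \ref{s7} contains examples.

\section{Inputs with the same waiting and overlap times}\label{s2}
In all proofs we take $c_0=1$, by replacing $A$ with $c_0A$. Points of $[0,\infty)^2$ are written $(a,s)$, and
\[
K_c=\{s>ca\},\qquad K=K_{c_0},\qquad \Gamma=\{0\le s\le c_0a\}.
\]
The unit mass at the origin of the plane is $\delta$, and that of the line is $\delta_0$. Quantities belonging to a second input carry a tilde.

The first lemma is a projective form of the Cram\'er--Wold argument. It is related to the local support theorems for the Radon transform in \cite{strichartz}.

\begin{lemma}\label{radon}
Let $b\ge0$ and let $\nu$ be a finite signed measure on $K_b$. If $\nu\{s-ca>y\}=0$ for all $c>b$ and $y>0$, then $\nu=0$.
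\end{lemma}
\begin{proof}
The map $(a,s)\mapsto(u,v)=(a,1)/(s-ba)$ is a homeomorphism of $K_b$ onto $[0,\infty)\times(0,\infty)$. For $x,y>0$ it sends $\{s-(b+x)a>y\}$ to $\{xu+yv<1\}$. By scaling $x$ and $y$, the image of $\nu$ gives zero mass to $\{xu+yv<t\}$ for all $x,y,t>0$. Hence its Laplace transform vanishes.
\end{proof}

For two inputs define
\[
\Lambda=\sum_{n\ge1}\frac{\mu^{*n}}{n},\qquad D=(\mu-\tilde\mu)*\sum_{n\ge0}\mu^{*n}.
\]
For each $p>0$, both series converge in the convolution algebra with norm $\|\nu\|_p=\int e^{-pa}\,d|\nu|$, because $\|\mu\|_p<1$. The measure $D$ has no mass on the axes. It is the unique solution in this algebra of
\begin{equation}\label{factor}
\delta-\tilde\mu=(\delta+D)*(\delta-\mu),\qquad\text{that is,}\qquad\tilde\mu=\mu+D*\mu-D.
\end{equation}
In particular, $\tilde\mu=\mu$ if and only if $D=0$.

\begin{theorem}\label{structure}
Let $\mu$ and $\tilde\mu$ be distinct inputs.
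\begin{enumerate}
\item[(a)] They are waiting twins if and only if $\Lambda=\tilde\Lambda$ on $K$, and this holds if and only if $D$ is carried by $\Gamma$.
\item[(b)] They are overlap twins if and only if they are waiting twins and $\mu=\tilde\mu$ on $K$. Equivalently, both $D$ and $D*\mu$ are carried by $\Gamma$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) For $c>1$, Spitzer's identity \cite{spitzer} states that $\Lambda(K_c)<\infty$ and
\[
E(e^{-tW})=\exp\Big\{\int_{K_c}\big(e^{-t(s-ca)}-1\big)\,d\Lambda\Big\},\qquad t\ge0.
\]
By uniqueness of the L\'evy measure, knowing the law of $W$ is the same as knowing $\Lambda\{s-ca>y\}$ for all $y>0$. Apply Lemma \ref{radon} to $\Lambda-\tilde\Lambda$ on $K_b$ and let $b\downarrow1$. This gives the first equivalence.

Next, $\delta-\mu=\exp(-\Lambda)$ in the convolution algebra, so that $\delta+D=\exp(\Lambda-\tilde\Lambda)$. Since $A>0$, we have $\|\Lambda-\tilde\Lambda\|_p<\log2$ for large $p$. For such $p$,
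\[
\Lambda-\tilde\Lambda=\sum_{n\ge1}\frac{(-1)^{n-1}}{n}D^{*n}.
\]
The cone $\Gamma$ is closed under addition, so the measures carried by it form a closed subalgebra. Thus $D$ is carried by $\Gamma$ if and only if $\Lambda-\tilde\Lambda$ is.

(b) From \eqref{def},
\begin{equation}\label{MV}
E(e^{-tM})+E(e^{-tV})=2E(e^{-tW}),\qquad E(e^{-tM})=E(e^{-tW})\,E(e^{-t[S-cA]^+}).
\end{equation}
The second identity is the decomposition recalled in \cite[Lemma 1]{dimitriou}. So the laws of $M$ and $V$ carry the same information as those of $W$ and $[S-cA]^+$. By Lemma \ref{radon}, the laws of $[S-cA]^+$ agree for all $c>1$ if and only if $\mu=\tilde\mu$ on $K$. The last statement follows from \eqref{factor}.
\end{proof}

We now fix notation for the remaining proofs. Write
\[
\cL\nu(p,\gamma)=\int e^{\gamma s-pa}\,d\nu,\qquad \phi(p)=E(e^{-pA}),\qquad m(\gamma)=E(e^{\gamma S}).
\]
Suppose that $\nu$ is carried by $\Gamma$ and all the norms $\|\nu\|_p$ are finite. Then $\cL\nu$ is analytic on $\{\re p>[\re\gamma]^+\}$, and there
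\begin{equation}\label{bound}
|\cL\nu(p,\gamma)|\le\|\nu\|_{\re p-[\re\gamma]^+}.
\end{equation}
Moreover, for a bounded Borel set $I$, the section $\nu_I=\nu(I\times\cdot)$ has compact support. For a measure $\beta$ on the line, $\tp\beta$ is the supremum of its support, with $\tp0=-\infty$.

We use the following classical facts.
\begin{enumerate}
\item[(F1)] (Landau; \cite[Ch.~II]{widder}.) If the moment generating function of a finite positive measure on $[0,\infty)$ has a finite abscissa of convergence $\gamma_0$, then $\gamma_0$ is a singular point. Hence, if the function continues meromorphically past $\gamma_0$, then $\gamma_0$ is a pole and $\gamma_0>0$.

\item[(F2)] (Phragm\'en--Lindel\"of; \cite{levin}.) If $\beta\ne0$ is a finite signed measure with $\tp\beta<\infty$, then $\limsup_{\gamma\to\infty}\gamma^{-1}\log|\int e^{\gamma s}d\beta|>-\infty$.

\item[(F3)] (Titchmarsh; \cite{levin,hormander}.) For nonzero locally finite signed measures with supports bounded below, the infima of the supports add under convolution. For compact supports, also $\tp(\beta_1*\beta_2)=\tp\beta_1+\tp\beta_2$.

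\item[(F4)] (Lindel\"of and Paley--Wiener--Schwartz; \cite{levin,hormander}.) Let $\nu$ be a finite signed measure. If $\beta\ne0$ and $\beta*\nu$ have compact support, and the transform of $\beta*\nu$ divided by that of $\beta$ is entire, then $\nu$ has compact support.

\item[(F5)] (M\"untz, Clarkson--Erd\H{o}s, Schwartz; \cite[Sec.~4.2]{borwein}.) Let $\mathcal J$ be a set of positive integers and let $b>0$. There is a signed measure $\beta\ne0$ on $[0,b]$ with $\int e^{js}d\beta=0$ for all $j\in\mathcal J$ if and only if $\sum_{j\in\mathcal J}1/j<\infty$.
\end{enumerate}

\section{The $GI/GI/1$ queue}\label{s3}
If $P(S>c_0A)=0$, nobody waits at any of the speeds considered. Apart from this case, the overlap times identify every queue with independent interarrival and service times within that class.

\begin{theorem}\label{indep}
Let $\mu=F\otimes G$ be an input with $\mu(K)>0$, and let $\alpha$ be the infimum of the support of $F$.
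\begin{enumerate}
\item[(a)] No product measure is an overlap twin of $\mu$.
\item[(b)] If a product measure is a waiting twin of $\mu$, then $\alpha>0$, and $G$ is unbounded and has a mean-periodic tail.
\item[(c)] If $G$ is phase-type, some product measure is a waiting twin of $\mu$ if and only if $\alpha>0$ and $G$ is exponential.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\tilde\mu=\tilde F\otimes\tilde G$ give the same waiting time laws as $\mu$, so that $D$ is carried by $\Gamma$. Note that $\mu(K)>0$ if and only if $\Lambda(K)>0$. Hence $\tilde\mu(K)>0$, and the two inputs may be exchanged.

Put $H=\delta+D$, $R=\cL H$ and $B=H*(F\otimes\delta_0)$. By \eqref{bound}, $R(p,\cdot)\to1$ locally uniformly as $p\to\infty$. By \eqref{factor}, for every bounded Borel set $I$,
\begin{equation}\label{sec}
B_I*G=\tilde F(I)\,\tilde G+D_I .
\end{equation}
Here $B_I$ and $D_I$ have compact support, and $B_I(\{0\})=F(I)$. It follows from \eqref{sec} and symmetry that $G$ is bounded if and only if $\tilde G$ is. Likewise, for compactly supported $\beta$, the measure $\beta*G$ has compact support if and only if $\beta*\tilde G$ has.

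\smallskip
\emph{Step 1: the tail of $G$ is not mean-periodic.}
Choose a bounded set $J$ with $\tilde F(J)>0$ and put $\beta_0=B_J/\tilde F(J)$. By \eqref{sec}, $(B_I-\tilde F(I)\beta_0)*G$ has compact support. Therefore $B_I=\tilde F(I)\beta_0$ for all $I$. Comparing the masses at $0$ shows that $F$ is a multiple of $\tilde F$, so $F=\tilde F$ and $B=F\otimes\beta_0$. Thus $R(p,\gamma)$ does not depend on $p$. Letting $p\to\infty$ gives $R=1$, that is, $D=0$.

\smallskip
From now on, let $\beta\ne0$ be a compactly supported measure for which $\beta*G$ and $\beta*\tilde G$ have compact support. Put
\[
\tau=\tp(\beta*G)-\tp\beta,\qquad\tilde\tau=\tp(\beta*\tilde G)-\tp\beta .
\]

\emph{Step 2: if $\tau>\alpha$ and $\tau\ge\tilde\tau$, then $D=0$.}
For $a>0$ let $t(a)=\sup_{I\subset[0,a)}\tp H_I$. Then $0\le t(a)\le a$.

Let $T$ be a Borel set. If $B(\cdot\times T)=H(\cdot\times T)*F$ vanishes on $[0,a+\alpha)$, then $H(\cdot\times T)$ vanishes on $[0,a)$ by (F3). Hence
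\[
t(a)\le\sup_{I\subset[0,a+\alpha)}\tp B_I.
\]
Convolving \eqref{sec} with $\beta$ and using (F3) gives $\tp B_I+\tau\le\max(\tilde\tau,\tp D_I)$. Consequently,
\[
t(a)+\tau\le\max\big(\tau,\,t(a+\alpha)\big).
\]
If $t(a)>0$ for some $a$, induction gives $t(a+n\alpha)\ge t(a)+n\tau$ for all $n$. Since $\tau>\alpha$, this contradicts $t(a+n\alpha)\le a+n\alpha$. So $t\equiv0$. As $D$ has no mass on $\{s=0\}$, we obtain $D=0$.

This settles the case of bounded $G$. Indeed, then $\tau=\tp G>\alpha$ because $\mu(K)>0$. Similarly $\tilde\tau>\tilde\alpha$, and we may assume that $\tau\ge\tilde\tau$.

\smallskip
\emph{Step 3: two consequences when $G$ is unbounded.}
The functions $m$ and $\tilde m$ are quotients of transforms of compactly supported measures, so they are meromorphic in the plane. The abscissa $\gamma_0$ of $m$ is finite. Otherwise (F2), applied to $\beta$, would give $m(\gamma)\le e^{C\gamma}$ along a sequence $\gamma\to\infty$, and $G$ would be bounded. By (F1), $\gamma_0$ is a positive pole. Equation \eqref{factor} continues to
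\begin{equation}\label{mero}
1-\tilde\phi(p)\tilde m(\gamma)=R(p,\gamma)\big(1-\phi(p)m(\gamma)\big),\qquad p>0,\quad\re\gamma<p .
\end{equation}

For $p>\gamma_0$, the equation $\phi(p)m(\gamma)=1$ has a root $\gamma(p)\in(0,\gamma_0)$, which is continuous and strictly increasing in $p$. By \eqref{mero}, $\tilde\phi(p)\tilde m(\gamma(p))=1$. The identity theorem gives the first consequence:
\begin{equation}\label{iff}
F=\tilde F\iff G=\tilde G .
\end{equation}

Next, \eqref{mero} shows that $(\tilde\phi(p)/\phi(p))\,\tilde m$ and $R(p,\cdot)\,m$ have the same principal part at each point with real part less than $p$. As $p\to\infty$, the principal part of the second function tends to that of $m$. At $\gamma_0$ this limit is nonzero, so $\tilde\phi(p)/\phi(p)$ tends to some $1/\kappa\in(0,\infty)$. Hence $\tilde m$ and $\kappa m$ have the same principal parts everywhere, and $h=\tilde m-\kappa m$ is entire. By (F4) we get the second consequence: $\tilde G-\kappa G$ has compact support.

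\smallskip
\emph{Step 4: the uniqueness statements.}
By Steps 1 and 2, only the setting of Step 3 remains.

For (a), we also know that $\mu=\tilde\mu$ on $K$. Thus
\[
F(I)\,G((a,\infty))=\tilde F(I)\,\tilde G((a,\infty)),\qquad I\subset[0,a].
\]
Both tails are positive, so $F$ and $\tilde F$ are proportional on every bounded interval. Hence they are equal, and \eqref{iff} applies.

For (b), suppose that $\alpha=0$. Then $\Lambda$, and hence $\tilde\Lambda$, charges $K\cap\{a<\epsilon\}$ for every $\epsilon>0$. So $\tilde\alpha=0$. If $\max(\tau,\tilde\tau)>0$, Step 2 gives $\mu=\tilde\mu$. Otherwise (F3) gives $\tp(\tilde G-\kappa G)\le0$. Both laws are carried by $(0,\infty)$, so $\tilde G=G$, and \eqref{iff} applies.

For (c), write $m=P/Q$ in lowest terms, with $\deg P<\deg Q=r$. Suppose that $G$ is not exponential, so that $r\ge2$. For $w\ne0$ let $\gamma_1(w),\dots,\gamma_r(w)$ be the roots of $P-wQ$. When $w=1/\phi(p)$ and $p$ is large, they are close to the poles of $m$. Then \eqref{mero} shows that $h$ takes the same value, $1/\tilde\phi(p)-\kappa/\phi(p)$, at all of them. The power sums of the numbers $h(\gamma_i(w))-r^{-1}\sum_jh(\gamma_j(w))$ are analytic in $w\ne0$ and vanish for large real $w$. So $h(\gamma_1(w))=\dots=h(\gamma_r(w))$ for all $w\ne0$.

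There is a constant $C$ such that, for every $w\ne0$, some root has real part at most $C$. Indeed, the roots are bounded when $w$ stays away from $0$. For small $w$, one root is near a zero of $P$ if $P$ is not constant. If $P$ is constant, the sum of the roots does not depend on $w$. Now $h$ is the transform of a compactly supported measure on $(0,\infty)$, so it is bounded on $\{\re\gamma\le C\}$. It is therefore bounded in the whole plane, and hence constant. This forces $\tilde G=\kappa G$, and \eqref{iff} gives $\mu=\tilde\mu$.

\smallskip
\emph{Step 5: twins of the $GI/M/1$ queue.}
By scaling both coordinates, let $S$ be exponential with mean $1$. Take $0<d\le\alpha$ and define
\begin{equation}\label{twin}
\tilde S=d+S,\qquad\tilde A=A_0+A_1+\dots+A_N ,
\end{equation}
where the $A_i$ have law $F$, $N$ is Poisson with mean $d$, and all variables are independent. Both means are multiplied by $1+d$, so this is an input. We have $\tilde m(\gamma)=e^{d\gamma}/(1-\gamma)$ and $\tilde\phi=\phi\,e^{d(\phi-1)}$. With $y=1-\gamma-\phi(p)$,
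\[
\frac{1-\tilde\phi(p)\tilde m(\gamma)}{1-\phi(p)m(\gamma)}=1+\phi(p)\frac{1-e^{-dy}}{y}=1+\int_0^de^{\gamma s}\phi(p)e^{s(\phi(p)-1)}\,ds .
\]
Each $\phi\,e^{s(\phi-1)}$ is the Laplace transform of a law on $[\alpha,\infty)$. Thus $D$ is carried by $[\alpha,\infty)\times[0,d]\subset\Gamma$, and Theorem \ref{structure} applies.
\end{proof}

\section{The overlap times under dependence}\label{s4}
We now allow the competing input to have any marginals and any copula. By Theorem \ref{structure}, an overlap twin makes $\cL\mu$ a quotient of two transforms of measures on $\Gamma$. Quotients of this kind are also central in \cite{kwasnicki}, and earlier in \cite{douglas}.

\begin{theorem}\label{general}
If $\mu$ has an overlap twin, then for all but countably many $p>0$ the function $\gamma\mapsto E(e^{\gamma S-pA})$ continues meromorphically to $\re\gamma<p$. Moreover, $\mu$ has no overlap twin in each of the following cases.
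\begin{enumerate}
\item[(a)] $A$ has an exponential moment and $S$ has none.
\item[(b)] $S$ has all exponential moments, and $S-cA$ is unbounded above for some $c>c_0$.
\item[(c)] $\mu$ is moderate, $S$ is unbounded, and there are no $\gamma_0\in(0,\infty)$ and integer $r\ge1$ for which $(\gamma_0-\gamma)^rE(e^{\gamma S})$ stays between two positive constants as $\gamma\uparrow\gamma_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that a twin exists. Then $D\ne0$ and $N=D*\mu$ are carried by $\Gamma$, and
\begin{equation}\label{quot}
\cL D(p,\gamma)\,\cL\mu(p,\gamma)=\cL N(p,\gamma)
\end{equation}
wherever the integrals converge absolutely. Choose $\gamma_1<0$ with $\cL D(\cdot,\gamma_1)\not\equiv0$. For every $p>0$ outside the countable zero set of this function, $\cL N(p,\cdot)/\cL D(p,\cdot)$ is the required continuation.

(a) By (F1), $\cL\mu(p,\gamma)<\infty$ for some $p,\gamma>0$. By assumption, $\cL\mu(-\eta,0)<\infty$ for some $\eta>0$. The set of real points at which $\cL\mu$ is finite is convex, so it contains a point $(0,\gamma')$ with $\gamma'>0$. This is a contradiction.

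(b) Since $\cL D$ is analytic and nonzero, there is $p_0>0$ such that $z\mapsto\cL D(p_0+cz,z)$ does not vanish identically on $(0,\infty)$. This function is the transform of a finite measure on $(-\infty,0]$, namely the image of $e^{-p_0a}D$ under $s-ca$. By (F2), \eqref{bound} and \eqref{quot},
\[
E\big(e^{-p_0A}e^{z(S-cA)}\big)\le e^{Cz}
\]
along a sequence $z\to\infty$. Hence $S-cA\le C$ almost surely, a contradiction.

(c) Let $\gamma_0$ be the abscissa of $m$. If $\gamma_0=\infty$, then (b) applies, because $\mu\ge C^{-1}F\otimes G$ and $S$ is unbounded. Otherwise take a non-exceptional $p>\gamma_0$. For real $\gamma$, $\cL\mu(p,\gamma)$ lies within constant factors of $m(\gamma)$, so its abscissa is also $\gamma_0$. By (F1), $\gamma_0$ is positive and is a pole of some order $r$. This is the excluded behaviour.
\end{proof}

The next lemma produces twins that differ from $\mu$ only in their copula. Its hypotheses do not involve $c_0$. Taking $c_0=E(S)/E(A)$ therefore gives twins at all stable speeds.

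\begin{lemma}\label{construct}
Let $\mu$ be moderate. Suppose that $F$ has a regular density $f$ and that $G$ has a positive continuous density $g$ on $(0,\infty)$.
\begin{enumerate}
\item[(a)] If $g$ is regular, then $\mu$ has infinitely many waiting twins with marginals $F$ and $G$.
\item[(b)] Suppose that $(\delta_0\otimes\beta)*\mu$ is carried by a set $\{s\le s_0\}$, for some compactly supported signed measure $\beta\ne0$. Then $\mu$ has infinitely many overlap twins with marginals $F$ and $G$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\varphi$ and $\psi$ be nonzero continuous functions with compact supports in $(0,\infty)$ and with zero integrals. Let $D$ have density $\epsilon\varphi(a)\psi(s)$, and put $\tilde\mu=\mu+D*\mu-D$. The marginals of $D$ and $D*\mu$ vanish, so $\tilde\mu$ has marginals $F$ and $G$.

We have $|\varphi|+|\varphi|*f\le Cf$. Indeed, the left side is bounded and vanishes near $0$, and for large arguments the bound follows from regularity.

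(a) In the same way, $|\psi|+|\psi|*g\le Cg$. Since $\mu$ is moderate, $|D*\mu-D|\le\mu/2$ for small $\epsilon$, so $\tilde\mu$ is an input. Place the support of $\varphi$ to the right of that of $\psi$. Then $D$ is carried by $\Gamma$, and Theorem \ref{structure}(a) applies.

(b) Take $\psi=\beta*\chi'$, where $\chi\ne0$ is a smooth bump function placed far enough to the right. Then $D$ and $D*\mu$ are carried by a strip $\{s_1\le s\le s_2\}$ with $s_1>0$, which does not depend on $\varphi$. On $[s_1,s_2]$ we have $|\psi|+|\psi|*g\le Cg$, so $\tilde\mu$ is again an input for small $\epsilon$. Place the support of $\varphi$ in $(s_2,\infty)$. Then $D$ and $D*\mu$ are carried by $\Gamma$, and Theorem \ref{structure}(b) applies.

In both cases, different measures $D$ give different twins, by \eqref{factor}.
\end{proof}

\subsection{Dependence based on the FGM copula}
The following criterion covers the Poisson and Erlang arrivals of \cite{dimitriou}. Let $G_{\min}$ be the law of the minimum of two independent service times.

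\begin{theorem}\label{fgm}
Let $F$ have a regular density and let $G$ have a positive continuous density on $(0,\infty)$. Let $\mu$ have the FGM copula with $|\theta|<1$. Then $\mu$ has an overlap twin if and only if $G$ has a mean-periodic tail and, when $\theta\ne0$, so does $G_{\min}$. In that case there are infinitely many overlap twins with the same marginals. This happens in particular for every phase-type $G$.
\end{theorem}
\begin{proof}
We have $\mu=F\otimes G+\theta F_1\otimes G_1$, where $F_1(da)=(1-2F(a))F(da)$ and $G_1=G_{\min}-G$. If the tail conditions hold, the convolution of the corresponding measures $\beta$ satisfies Lemma \ref{construct}(b). If $G$ is phase-type, so is $G_{\min}$.

Conversely, suppose that a twin exists. Put $N=D*\mu$, $B=D*(F\otimes\delta_0)$ and $B^1=D*(F_1\otimes\delta_0)$. All three are carried by $\Gamma$. For bounded $I$,
\[
N_I=B_I*G+\theta B^1_I*G_1 .
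\]
If $\theta=0$, take $\beta=B_I$ for a set $I$ with $B_I\ne0$. If $\theta\ne0$, put $\beta=B_I*B^1_J-B_J*B^1_I$. Then
\[
\beta*G=N_I*B^1_J-N_J*B^1_I,\qquad\theta\,\beta*G_1=B_I*N_J-B_J*N_I,
\]
and both measures have compact support.

It remains to find bounded $I,J$ with $\beta\ne0$. Let $\phi_1$ be the Laplace transform of $F_1$. If $\beta=0$ for all $I,J$, taking transforms gives
\[
\cL D(p,\gamma)\,\cL D(q,\gamma)\,\big[\phi(p)\phi_1(q)-\phi(q)\phi_1(p)\big]=0,\qquad p,q>0,\quad\gamma<0 .
\]
Since $D\ne0$, the measure $F_1$ would be a multiple of $F$. But $F_1$ is nonzero and has total mass zero.
\end{proof}

\subsection{Exponential service and analytic copulas}
For exponential service, none of the cases (a)--(c) of Theorem \ref{general} applies, and the answer depends on the copula.

\begin{theorem}\label{muntz}
Let $F$ have a regular density and let $G$ be exponential. Suppose that the copula density $k(u,v)$ of $(A,S)$ is positive and real-analytic on a neighbourhood of $[0,1]^2$. For small $w$ write
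\[
k(u,1-w)=\sum_{j\ge1}k_j(u)w^{j-1},\qquad\mathcal J=\{j:k_j\not\equiv0\}.
\]
Then $\mu$ has an overlap twin if and only if $\sum_{j\in\mathcal J}1/j<\infty$.
\end{theorem}
\begin{proof}
By scaling, let $E(S)=1$. For large $s$, uniformly in $a$, the density of $\mu$ is
\[
f(a)\sum_{j\in\mathcal J}k_j(F(a))e^{-js}.
\]
If $\sum_{\mathcal J}1/j<\infty$, the measure $\beta$ of (F5) satisfies Lemma \ref{construct}(b).

Conversely, suppose that a twin exists. The expansion shows that $\cL\mu(p,\cdot)$ is meromorphic in the plane, with residue $-\kappa_j(p)$ at $\gamma=j$, where
\[
\kappa_j(p)=\int e^{-pa}k_j(F(a))\,F(da).
\]
By \eqref{quot}, $\cL D(p,j)\kappa_j(p)=0$ for $p>j$. For $j\in\mathcal J$ we have $\kappa_j\not\equiv0$, so $\cL D(\cdot,j)\equiv0$. Hence $\int e^{js}dD_I=0$ for all $j\in\mathcal J$ and all bounded $I$. Some $D_I$ is nonzero, and (F5) gives $\sum_{\mathcal J}1/j<\infty$.
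\end{proof}

\begin{remark}\label{frank}
For the Frank copula with $\theta\ne0$ we have $k(0,v)=\theta e^{-\theta v}/(1-e^{-\theta})$, so $\mathcal J$ contains all positive integers. The overlap times thus identify the $M/M/1$ queue with a Frank copula. They do not identify the $M/M/1$ queue with an FGM copula, $|\theta|<1$, for which $\mathcal J\subset\{1,2\}$.
\end{remark}

\section{The waiting time under dependence}\label{s5}
We next ask whether the waiting time alone determines the dependence when the service time distribution is known. We call $F$ \emph{doubling} if $F(2a)\le CF(a)$ for all $a>0$. Erlang distributions are doubling.

\begin{theorem}\label{waiting}
Let $\mu$ be moderate.
\begin{enumerate}
\item[(a)] If $F$ is doubling and $S$ has all exponential moments, then no waiting twin of $\mu$ has service time distribution $G$.
\item[(b)] If $F$ and $G$ have regular densities, then $\mu$ has infinitely many waiting twins with the same marginals.
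\end{enumerate}
In particular, let $F$ be doubling with a regular density, and let $G$ have a positive $C^1$ density $g$ on $(0,\infty)$ with $-g'(s)/g(s)\to\gamma_0\in[0,\infty]$ as $s\to\infty$. Then the marginals and the waiting time laws determine the copula if and only if $\gamma_0=\infty$.
\end{theorem}
\begin{proof}
Part (b) is Lemma \ref{construct}(a). The last statement follows from (a) and (b), since $g$ is regular if $\gamma_0<\infty$, and $S$ has all exponential moments otherwise. To prove (a), let $\tilde\mu$ have service time distribution $G$ and let $D$ be carried by $\Gamma$. We show that $D=0$.

\smallskip
\emph{Step 1: a sector without zeros.}
Doubling gives $F(ta)\le Ct^nF(a)$ for $t\ge1$ and some $n$. Hence $\phi(x)=\int_0^\infty e^{-t}F(t/x)\,dt$ lies within constant factors of $F(1/x)$. It follows that $\phi(x)\ge x^{-n}/C$ for $x\ge1$, and that
\[
E(Ae^{-xA})\le\phi(x/2)/x\le C\phi(x)/x.
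\]
Since $\mu$ is moderate, for real $z$ we get
\[
|\cL\mu(x+iy,z)-\cL\mu(x,z)|\le C\frac{|y|}{x}\,\cL\mu(x,z).
\]
So there is $\epsilon>0$ such that
\begin{equation}\label{sector}
|\cL\mu(p,z)|\ge\epsilon\,(\re p)^{-n}m(z)\qquad\text{if }\re p\ge1,\quad|\im p|\le\epsilon\re p .
\end{equation}
As $m(z)\ge e^{zE(S)}$, we can choose $p_0>2$ such that $\epsilon(z+2)^{-n}m(z)\ge2$ for all $z\ge p_0-2$.

\smallskip
\emph{Step 2: continuation of $\cL D$.}
Let $\Sigma=\{\lambda:|\im\lambda|<\epsilon\re\lambda\}$. For $\lambda\in\Sigma$ and $z>0$, put $p=p_0+\lambda z$ and
\[
\Psi(\lambda,z)=\begin{cases}\cL D(p,z),&\re p>z+1,\\[1mm]
\dfrac{\cL\mu(p,z)-\cL\tilde\mu(p,z)}{1-\cL\mu(p,z)},&\re p<z+2.\end{cases}
\]
In the second case $z>p_0-2$, so \eqref{sector} gives $|\cL\mu(p,z)|\ge\epsilon(z+2)^{-n}m(z)\ge2$. The numerator has modulus at most $2m(z)$. By \eqref{factor}, the two formulas agree where both apply. Together with \eqref{bound}, this shows that $\Psi$ is analytic in $\lambda\in\Sigma$ and that $|\Psi(\lambda,z)|\le C(z+2)^n$.

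\smallskip
\emph{Step 3: Stieltjes inversion.}
Fix $t>0$. The function $\Phi(\lambda)=\int_0^\infty e^{-tz}\Psi(\lambda,z)\,dz$ is analytic on $\Sigma$. If also $\re\lambda>1$, Fubini's theorem gives
\[
\Phi(\lambda)=\int_{\{s\le t\}}\frac{e^{-p_0a}\,dD}{t+\lambda a-s}+\int_{(0,1)}\frac{\sigma(dx)}{\lambda-x}.
\]
Here $\sigma$ is the image under $x=(s-t)/a$ of the measure $D_0=a^{-1}e^{-p_0a}D$ restricted to $\{s>t\}$. It is finite because $a\ge s>t$ there.

In the first integral, $s\le a$ gives $|t+\lambda a-s|\ge t\min(1,\re\lambda)$. So that integral is analytic for $\re\lambda>0$. Since $\Sigma\setminus(0,1]$ is connected, the Cauchy transform of $\sigma$ agrees on this set with a function analytic on all of $\Sigma$. It therefore has no jump across $(0,1)$, and $\sigma=0$.

Thus $D_0\{s-xa>t\}=0$ for all $x,t>0$. For $t_0>0$, apply Lemma \ref{radon} with $b=0$ to the restriction of $D_0$ to $\{s>t_0\}$, shifted down by $t_0$. This shows that $D$ vanishes on $\{s>t_0\}$. Hence $D=0$.
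\end{proof}

\begin{remark}
Part (a) covers bounded service times, which were excluded in Theorem \ref{general}(c). So, for a moderate input with doubling $F$ and known $G$, the overlap times can fail to determine $\mu$ only if $E(e^{\gamma S})$ grows like a pole.
\end{remark}

\section{A bounded range of speeds}\label{s6}
So far we have used all speeds above $c_0$. For light-tailed interarrival times, an arbitrarily short interval is enough.

\begin{theorem}\label{window}
Let $A$ have an exponential moment under both inputs $\mu$ and $\tilde\mu$, and let $c_1>c_0$. If the laws of $M$ and of $V$ agree for all $c\in(c_0,c_1)$, they agree for all $c>c_0$. The same holds for the laws of $W$, provided that $S$ also has an exponential moment under both inputs.
\end{theorem}
\begin{proof}
We first show, by the usual moment argument for Radon transforms, that Lemma \ref{radon} needs only $c\in(b,c_1)$ when $b<c_1$ and $\int e^{\eta a}d|\nu|<\infty$ for some $\eta>0$. For $\chi\in C_c^\infty(0,\infty)$, differentiate the identity $\int\chi(s-ca)\,d\nu=0$ $j$ times in $c$. This shows that the image of $a^j\nu$ under $s-ca$ has zero $j$th distributional derivative on $(0,\infty)$. Being a finite measure, it vanishes there. The function $t\mapsto\int e^{ita}\chi(s-ca)\,d\nu$ is analytic in a strip, and all its derivatives at $0$ vanish. Hence $\nu=0$ on $K_c$. Now let $c\downarrow b$.

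Suppose that $S$ has an exponential moment under both inputs. For $b>1$, choose small $\gamma,\eta>0$ with $q=E(e^{\eta A+\gamma(S-bA)})<1$. Then
\[
\int_{K_b}e^{\eta a}\,d\Lambda\le\sum_{n\ge1}q^n<\infty,
\]
and likewise for $\tilde\Lambda$. Equality of the waiting time laws on $(1,c_1)$ therefore gives $\Lambda=\tilde\Lambda$ on $K$. This proves the second statement.

Now suppose that the overlap laws agree on $(1,c_1)$. By \eqref{MV} and the first paragraph, $\mu=\tilde\mu$ on $K$. Since $s\le a$ outside $K$, $S$ has an exponential moment under both inputs or under neither. In the first case we are done.

In the second case, fix $c\in(1,c_1)$. Let $\nu_c$ be the image of $\mu-\tilde\mu$ under $s-ca$, and let $\omega$ be the common law of $W$. The measure $\nu_c$ is carried by $(-\infty,0]$. So is $\omega*\nu_c$, because $\omega$ is stationary for both recursions \eqref{def}. As $A$ has an exponential moment, the moment generating functions of these two measures are analytic near $0$.

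If $\nu_c\ne0$, their quotient continues $E(e^{\gamma W})$ meromorphically past $0$. By (F1), $W$ then has an exponential moment. So do $[S-cA]^+$ and $S$, a contradiction. Hence $\cL(\mu-\tilde\mu)(ict,it)=0$ for all real $t$ and all $c\in(1,c_1)$. This transform is analytic in its first argument on a half-plane $\re p>-\eta$, so $\mu=\tilde\mu$.
\end{proof}

\begin{remark}\label{finite}
Finitely many speeds $c_1,\dots,c_r$ never suffice if $\mu$ has a density bounded away from zero on some disc. For a smooth bump function $\chi$ in that disc and small $\epsilon$, add $\epsilon\,\partial_a\partial_s\prod_j(\partial_a+c_j\partial_s)\chi$ to the density. This changes neither the marginals nor the laws of $S-c_jA$.
\end{remark}

\section{Examples}\label{s7}
Table \ref{tab} collects consequences of Theorems \ref{general}, \ref{fgm} and \ref{waiting} and of Remark \ref{frank}.

\begin{table}[ht]
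\centering
\begin{tabular}{llcc}
\hline
Service time & Copula & From $W$ & From $M$ and $V$\\
\hline
Uniform, Weibull with shape $>1$ & moderate & yes & yes\\
Lognormal, Weibull with shape $<1$ & moderate & no & yes\\
Gamma with non-integer shape & moderate & no & yes\\
Exponential & Frank, $\theta\ne0$ & no & yes\\
Phase-type & FGM, $|\theta|<1$ & no & no\\
\hline
\end{tabular}
\caption{Is the copula determined, among all copulas, when arrivals are Erlang and the marginals are known?}
\label{tab}
\end{table}

Two of the twins can be checked by hand. First, take the $D/M/1$ queue with $A=1$ and $S$ exponential with mean $1$. By \eqref{twin}, a waiting twin is given by $\tilde A=1+\mathrm{Poisson}(1)$ and $\tilde S=1+S$. For every $c>1$, both queues have
\[
P(W>x)=(1-\gamma)e^{-\gamma x},
\]
where $\gamma\in(0,1)$ solves $1-\gamma=e^{-c\gamma}$. The overlap times separate them. At $c=2$, both have $E(W)\approx0.255$, whereas $E(M)$ is approximately $0.390$ for the first and $0.410$ for the second.

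Second, take the $M/M/1$ queue with unit means. Let $\chi$ be a smooth bump function supported in $\{0<s<a\}$. For small $\epsilon\ne0$, consider the joint density
\[
e^{-a-s}+\epsilon\,(\partial_a+\partial_s+\partial_a\partial_s)\,\partial_a\partial_s\chi(a,s).
\]
It has exponential marginals and is not a product. In the independent queue, $P(W>x)=c^{-1}e^{-\gamma x}$ with $\gamma=1-1/c$. The perturbation $\nu$ lives where $s-ca<0$. It therefore leaves the law of $[S-cA]^+$ unchanged, and for $x\ge0$ it changes $P(W+S-cA>x)$ by
\[
c^{-1}e^{-\gamma x}\int e^{\gamma(s-ca)}\,d\nu.
\]
Integration by parts produces the factor $c\gamma-\gamma-c\gamma^2$, which is zero. So at every stable speed, this dependent queue has the waiting time, maximum overlap time and minimum overlap time distributions of the ordinary $M/M/1$ queue.

\end{document}
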